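# The Separation Threshold of Unbalanced Mixed Membership sub-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed membership sub-Gaussian model, each observation is a convex combination of $K$ unknown centres plus heteroscedastic noise. For fixed $K$, we determine up to a constant factor how well separated the centres must be for every membership vector to be recovered. The result covers every aspect ratio, severely unbalanced memberships and arbitrarily ill-conditioned centres. The threshold has four regimes, and it agrees with that of hard clustering in general only in the nearly balanced one. In the two most unbalanced regimes, all memberships can be recovered far below the signal level needed to estimate the singular subspaces. Our estimator compares determinants of small matrices built from weighted four-cycles, runs in polynomial time for fixed $K$, and adapts to the unknown balance. We also show that mixed individuals and unknown noise variances can each raise the threshold by a power of the sample size.

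## 1 Introduction

Mixed membership models describe individuals who belong in part to several latent groups, and these groups are rarely of comparable size. An ancestral population may contribute a small share to many genomes and appear unmixed in only one. A mineral may fill one pixel of an image and leave traces in the others. It is natural to ask how much signal is needed to recover memberships in such data.

For hard labels, this question has a long history. Löffler, Zhang and Zhou (2021) proved the optimality of spectral clustering in Gaussian mixtures. Ndaoud (2022) and Chen and Yang (2021) found sharp exact recovery thresholds for symmetric or balanced mixtures. Giraud and Verzelen (2019) gave guarantees for semidefinite clustering with unequal cluster sizes and covariances.

Qing (2026) formulated the mixed membership sub-Gaussian model (MMSG) for $n$ individuals and $p$ features, and gave conditions for the uniform consistency of a spectral estimator. That work allows the balancedness $\beta$ to vanish, but its conditions require $\beta\gg n^{-2/9}$ and a squared separation growing like $\beta^{-7}$. It proves no lower bound. Chen, Huang and Gu (2024) obtained entrywise spectral guarantees for grade-of-membership models. Jin et al. (2024) improved vertex hunting for well-spread memberships, and Snider et al. (2026) studied minimax reconstruction of the mean in a matrix-valued variant.

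All these analyses of membership or vertex recovery start from an estimated singular subspace. At unit noise level, consistent subspace estimation requires, in the minimax sense, a squared singular value above $\sqrt{np}$ (Cai and Zhang, 2018). The methods that remove the dependence on condition numbers (Zhou and Chen, 2023) or on coherence (Yan and Levin, 2024) also work above this level. We show that recovering memberships can take much less. Our contributions are as follows.

- We find the separation threshold for uniform membership recovery, with upper and lower bounds that match up to constants, logarithms included.
- We construct an estimator that attains it, including below the spectral level. Its guarantee involves no condition number.
- We find the thresholds for known variances and for hard labels. The three thresholds can differ by powers of $n$.

Several ingredients come from earlier work. Maximum-volume selection is due to Winter (1999) and Goreinov and Tyrtyshnikov (2001). Products of independent halves of the data appear in Yata and Aoshima (2010), and Jin, Ke and Luo (2021) use four-cycles for global network testing. Our lower bound uses a truncated second moment, as in Banks et al. (2018). The main new steps are to show that determinants of four-cycle matrices cancel the noise carried by strong components, and to construct matching hard instances.

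Section 2 specifies the model, Section 3 the estimator, and Section 4 the guarantees. Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $L=\log n$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\sigma_k$ is the $k$-th largest singular value, and $\operatorname{col}$ is the column space. For a matrix $M$, $M_I$ collects the rows in $I$, $M_{:,I}$ the columns in $I$, and $M_{IJ}$ is a submatrix. Constants $c,C>0$, including those in $O(\cdot)$ and $\asymp$, depend only on $K$.

## 2 Model Specification

Fix a known $K\ge2$.

**Definition 1 (MMSG; Qing, 2026).** We observe
$$X=[x_1,\dots,x_n]=\Theta\Pi^\top+E\in\mathbb R^{p\times n}.$$
The columns $\theta_1,\dots,\theta_K$ of $\Theta$ are the centres. The rows $\pi_i^\top$ of $\Pi$ are probability vectors. Each component $k$ has at least one pure individual, meaning that $\pi_i=e_k$. The entries of $E=[\epsilon_1,\dots,\epsilon_n]$ are independent and centred, with $\psi_2$-norm at most $\eta$. Their laws are unknown and may all differ.

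Let $V\in\mathbb R^{p\times K}$ be an orthonormal basis of $\operatorname{col}(\Theta)$. For $h>0$ and $b\ge40K$, let $\mathcal F(h,b)$ be the set of MMSG distributions with
$$\sigma_K(\Theta)\ge h,\qquad \sigma_K^2(\Pi)\ge b,\qquad \max_{j\in[p]}\|V_{j}\|^2\le\frac1{40K}.\tag{1}$$

The parameter $h$ measures separation. If $\Delta$ is the least distance between two centres and $\kappa$ is the condition number of $\Theta$, then
$$\Delta/(\sqrt2\kappa)\le\sigma_K(\Theta)\le\Delta/\sqrt2.$$
The parameter $b$ measures balance. In Qing's notation $\sigma_K^2(\Pi)=\beta n/K$, and for hard labels this is the smallest cluster size. The last condition in (1) prevents a single feature from carrying a whole direction. It allows the usual incoherence parameter of $V$ to be of order $p$.

With minima over permutation matrices $\mathcal P$, the losses are
$$\ell_\infty=\min_{\mathcal P}\max_i\|\hat\pi_i-\mathcal P\pi_i\|_1,\qquad \ell_{\rm av}=\min_{\mathcal P}\frac1n\sum_i\|\hat\pi_i-\mathcal P\pi_i\|_1 .$$

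## 3 Estimation Procedure

Suppose we were given $T=\Pi A\Pi^\top$ for some unknown invertible $A$. For index sets of size $K$,
$$\det T_{IJ}=\det A\,\det\Pi_I\,\det\Pi_J.$$
By Hadamard's inequality, $|\det T_{II}|$ is largest exactly when $I$ contains one pure individual from each component. For such an $I$, the vector $T_{iI}T_{II}^{-1}$ equals $\pi_i^\top$ up to relabelling. This procedure is stable however ill-conditioned $A$ is.

**Definition 2.** A matrix $T$ is *$\delta$-accurate* if, for some invertible $K\times K$ matrix $A$,
$$T_{ij}=(\pi_i+z_i)^\top A(\pi_j+z_j')+\zeta_{ij},\qquad \|z_i\|,\|z_j'\|\le\delta,\quad|\zeta_{ij}|\le\delta\,\sigma_K(A).$$

**Lemma 1.** If $T$ is $\delta$-accurate with $\delta\le1$, then for all $K$-tuples $I,J$,
$$\left|\frac{\det T_{IJ}}{\det A}-\det\Pi_I\det\Pi_J\right|\le C\delta .$$

We build such matrices on small query sets $Q\subset[n]$ with $|Q|\le2K$, using the other individuals for training. A *split* consists of partitions $[p]=F_1\cup F_2$ and $[n]=J_1\cup J_2$, drawn by independent fair coins. Let $Y$ be $X$ with the columns in $Q$ deleted. For $i,j\in Q$ we use three kernels.

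1. **Gram kernel.** $T_{ij}=x_i^\top x_j$.

2. **Spectral kernel.** For $r=1,2$, put $Y_r=Y_{F_r}$ if $p\le n$, and $Y_r=(X_{:,J_r\setminus Q})^\top$ if $p>n$. Let $\hat U$ hold the top $K$ left singular vectors of $S=Y_1Y_2^\top$. If $p\le n$, let $R\in\mathbb R^{p\times K}$ equal $\hat U$ on the rows $F_1$ and zero elsewhere. If $p>n$, let $R=Y_1^\top\hat U$. Set $T_{ij}=x_i^\top RR^\top x_j$.

3. **Cycle kernel.**
$$T_{ij}=\sum_{l\notin Q}\ \sum_{f\in F_1}\ \sum_{g\in F_2}X_{fi}X_{fl}X_{gl}X_{gj}.$$

The cycle kernel never multiplies a noise entry by itself, even when $i=j$, so unknown variances cause no bias. Its entries can fluctuate far more than the signal of the weakest component. We will show that these large fluctuations are absorbed by $A$, $z_i$ and $z'_j$ in Definition 2.

> **Algorithm 1 (Determinant tournament).**
>
> **Input:** $X$, $K$, $\eta$, a target accuracy $\alpha\in(0,1]$, and constants $\tau_1,\tau_2$.
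>
> 1. Draw $2\lceil30L\rceil+1$ independent splits. Compute $\hat h=\max_{|I|=K}\sigma_K(X_{:,I})$.
> 2. For each split and each $Q$, define $T^Q$ as follows. Use the Gram kernel if $\hat h\ge\tau_1\eta\sqrt{p+L}/\alpha$. Otherwise use the spectral kernel if $\sigma_K(S)\ge\tau_2\eta^2\sqrt{np}$, and the cycle kernel if not.
> 3. For distinct $K$-sets $I,J$, each split votes for the larger of $|\det T^{I\cup J}_{II}|$ and $|\det T^{I\cup J}_{JJ}|$, with ties broken by a fixed order. The set with more votes *beats* the other. Let $\hat I$ be a set with the most wins.
> 4. Assign $e_1,\dots,e_K$ to the members of $\hat I$. For $i\notin\hat I$, put $Q=\hat I\cup\{i\}$ and take the coordinatewise median over splits of $T^Q_{i\hat I}(T^Q_{\hat I\hat I})^{-1}$, using zero if the inverse does not exist. Project it onto the probability simplex to get $\hat\pi_i$.

The algorithm uses neither $h$ nor $b$. It performs $O(n^{2K}\log n)$ matrix products and decompositions, so its cost is polynomial in $n$ and $p$ for fixed $K$.

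## 4 Theoretical Guarantees

Define
$$\Psi_0=L+\sqrt{\frac{pL}{b}},\qquad \psi=\sqrt{\frac pb}\,(nL)^{1/4},\qquad \boxed{\ \Psi=\Psi_0+\min\Big\{\frac{\sqrt{np}}b,\ \psi,\ p\Big\}.\ }$$

**Theorem 1 (Recovery).** There are constants $\tau_1,\tau_2,C_*$, depending only on $K$, with the following property. If $h\ge C_*\eta\sqrt\Psi/\alpha$, then under every distribution in $\mathcal F(h,b)$, Algorithm 1 has $\ell_\infty\le\alpha$ with probability $1-O(n^{-10})$.

**Theorem 2 (Impossibility).** There are constants $c_*,n_0$, depending only on $K$, with the following property. Let $\min(n,p)\ge n_0$, $40K\le b\le n/(2K)$ and $h\le c_*\eta\sqrt\Psi$. Then every estimator has $\ell_\infty\ge1/4$ with probability at least $0.9$ under some distribution in $\mathcal F(h,b)$. This distribution can be taken to have Gaussian noise and $\kappa\le25$.

Thus $\eta^2\Psi$ is the threshold for $h^2$, and also for $\Delta^2$ when $\kappa$ is bounded. If $p\le L$, then $\Psi\asymp L$. If $p\ge L$, there are four regimes.

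| Range of $b=\beta n/K$ | Order of $\Psi$ |
|---|---|
| $b\ge n/L$ | $L+\sqrt{pL/b}$ |
| $\sqrt{n/L}\le b\le n/L$ | $L+\sqrt{np}/b$ |
| $\sqrt{nL}/p\le b\le\sqrt{n/L}$ | $\sqrt{p/b}\,(nL)^{1/4}$ |
| $b\le\sqrt{nL}/p$ | $p$ |

- For bounded $\kappa$, the smallest squared singular value of the signal has order $\sigma_K^2(\Theta)\sigma_K^2(\Pi)$. In the last two regimes, Theorem 1 allows it to be polynomially smaller than the spectral level $\eta^2\sqrt{np}$.
- The condition number of $\Pi$ is at least $\beta^{-1/2}$, and the pure individuals force its incoherence parameter to be at least $1/(K\beta)$. Theorem 1 of Qing (2026) therefore requires $\beta\gg n^{-2/9}$ and $\Delta^2\gg\eta^2(\beta^{-7}+\beta^{-7/2}\sqrt{p/n})L$. Our results extend to $\beta$ of order $1/n$, and $\Psi$ never grows faster than $\beta^{-1}$.

The next result identifies where the last term of $\Psi$ comes from.

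**Theorem 3 (Two submodels).**

(a) If the numbers $\mathbb E\|\epsilon_i\|^2$ are known, Theorems 1 and 2 hold with $\Psi$ replaced by
$$\Psi_1=\Psi_0+\min\{\sqrt{np}/b,\ \sqrt{pL}\}.$$
The estimator is Algorithm 1 with the cycle kernel replaced by $x_i^\top x_j-1_{i=j}\mathbb E\|\epsilon_i\|^2$.

(b) If $b$ is known and each component has at least $b$ pure individuals, as it does for hard labels, they hold with $\Psi$ replaced by $\Psi_0$. The estimator uses a kernel found by exhaustive search.

Both lower bounds hold with i.i.d. Gaussian noise.

The term $\sqrt{np}/b$ also occurs in the guarantee of Giraud and Verzelen (2019) for hard labels. By part (b), it is not an information-theoretic barrier there. It becomes one when individuals may be mixed. Substituting into the three thresholds gives the following.

**Corollary 1.** Let $\kappa\le25$, $p\asymp n$ and $b\asymp n^\vartheta$ with $0<\vartheta<1/2$. The threshold for $\Delta^2/\eta^2$ has order

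- $n^{3/4-\vartheta/2}L^{1/4}$ in the MMSG;
- $n^{1/2}L^{1/2}$ in the MMSG with known variances;
- $n^{1/2-\vartheta/2}L^{1/2}$ for hard labels.

At $\vartheta=1/4$ the exponents are $5/8$, $1/2$ and $3/8$, while the spectral level corresponds to $3/4$.

The new polynomial barriers persist for the average loss.

**Proposition 1.** Let $n,p,b$ be as in Theorem 2, with $b\le n/10^4$. If
$$h^2\le c\,\eta^2\min\{\sqrt{np}/b,\ \sqrt{p/b}\;n^{1/4},\ p\},$$
then every estimator has $\ell_{\rm av}>1/30$ with probability at least $0.4$ under some distribution in $\mathcal F(h,b)$.

## 5 Conclusion

For fixed $K$, uniform recovery in the MMSG has threshold $\sigma_K^2(\Theta)\asymp\eta^2\Psi$. Near balance, this is the threshold of hard clustering. Under moderate imbalance, the spectral level is necessary for every estimator. Under severe imbalance, memberships can be recovered well below that level.

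Several questions remain. We have not determined the leading constant or the dependence on $K$, and we do not know whether the last condition in (1) can be dropped. Algorithm 1 establishes the threshold but enumerates subsets of individuals. We have not evaluated it numerically, and applications would need a faster version.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

Write $T_{IJ}=B+Z_0$, where $B=(\Pi_I+Z)A(\Pi_J+Z')^\top$ and $Z,Z'$ have rows $z_i^\top,z_j'^\top$. For every $k$,
$$\sigma_k(B)\le4K\sigma_k(A),\qquad \|Z_0\|\le K\delta\sigma_k(A).$$
Expanding the determinant in the singular bases of $B$ gives
$$|\det(B+Z_0)-\det B|\le\sum_{\emptyset\ne D\subset[K]}\|Z_0\|^{|D|}\prod_{k\notin D}\sigma_k(B)\le C\delta|\det A|.$$
Finally, $\det B/\det A=\det(\Pi_I+Z)\det(\Pi_J+Z')=\det\Pi_I\det\Pi_J+O(\delta)$. ∎

### A.2 Proof of Theorem 1

Rescale so that $\eta=1$. Since $\Psi$ is nonincreasing in $b$, we may take $h=\sigma_K(\Theta)$ and $b=\sigma_K^2(\Pi)$. Put $\omega=C_*^2/\alpha^2$, so that $h^2\ge\omega\Psi$. We choose $\tau_1,\tau_2$ large and then $C_*$ large. Generic constants do not depend on these choices.

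Call a split *good* if, for $r=1,2$,
$$\Theta_{F_r}^\top\Theta_{F_r}\succeq\tfrac14\Theta^\top\Theta,\qquad\Pi_{J_r}^\top\Pi_{J_r}\succeq\tfrac14\Pi^\top\Pi .$$
The rows of $\Pi(\Pi^\top\Pi)^{-1/2}$ have squared norm at most $1/b\le1/(40K)$. Lemma 3, applied to this matrix and to $V$, shows that a split is good with probability at least $0.8$. By Hoeffding's inequality, a majority of the splits are good with probability at least $1-n^{-10}$. We condition on such a collection of splits.

Deleting the rows in $Q$ subtracts at most $2KI\preceq\Pi^\top\Pi/20$ from each membership Gram matrix. Write $\Pi_0=\Pi_{[n]\setminus Q}$.

Below we apply Lemma 2 with $t=CL$, a total of $O(n^{2K}L)$ times. All the resulting bounds hold together with probability $1-O(n^{-10})$.

**Step 1: accurate kernels suffice.** Suppose that $T^Q$ is $\delta$-accurate for every $Q$ and every good split, with $\delta\le c$. We claim that $\ell_\infty\le C\delta$.

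If $I$ beats $J$, some good split voted for $I$. Lemma 1 then gives
$$(\det\Pi_I)^2\ge(\det\Pi_J)^2-C\delta.$$
Let $I^*$ contain one pure individual from each component. Either $\hat I=I^*$, or $\hat I$ beats $I^*$, or $\hat I$ beats a set that beats $I^*$. Otherwise $I^*$ would have more wins than $\hat I$; this is Landau's (1953) observation. Hence $(\det\Pi_{\hat I})^2\ge1-C\delta$.

By Hadamard's inequality, each $i\in\hat I$ satisfies $\max_k\pi_{ik}\ge\|\pi_i\|^2\ge1-C\delta$. The maximizing coordinates are distinct, because the determinant is close to $\pm1$. Thus $\Pi_{\hat I}$ is within $C\delta$ of a permutation matrix.

For a good split, Cramer's rule and Lemma 1 give
$$T^Q_{i\hat I}(T^Q_{\hat I\hat I})^{-1}=\pi_i^\top\Pi_{\hat I}^{-1}+O(\delta).$$
The right side is within $C\delta$ of the relabelled $\pi_i^\top$. Taking medians and projecting preserves this bound up to a constant, which proves the claim.

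**Step 2: an exact decomposition.** Each kernel has the form $T_{ij}=x_i^\top Wx_j$, where $W$ depends only on the columns outside $Q$. If $A=\Theta^\top W\Theta$ is invertible, direct expansion gives the representation in Definition 2 with
$$z_i=(W\Theta A^{-1})^\top\epsilon_i,\qquad z_j'=A^{-1}\Theta^\top W\epsilon_j,\qquad\zeta_{ij}=\epsilon_i^\top W^\perp\epsilon_j,$$
where $W^\perp=W-W\Theta A^{-1}\Theta^\top W$. Conditionally on $W$, Lemma 2(i) yields
$$\|z_i\|\le C\sqrt L\,\|W\Theta A^{-1}\|,\qquad\|z_j'\|\le C\sqrt L\,\|A^{-1}\Theta^\top W\|.\tag{2}$$
In particular, suppose that $W=RR^\top$ with $\Theta^\top R$ an invertible $K\times K$ matrix. Then $W^\perp=0$, and the kernel is $\delta$-accurate with
$$\delta=C\sqrt L\,\|R(\Theta^\top R)^{-1}\|.\tag{3}$$

**Step 3: the Gram kernel.** Here $A=\Theta^\top\Theta$ and $W^\perp=I-VV^\top$. Since $\max_i\|\epsilon_i\|\le C\sqrt{p+L}$, the kernel is $C(\sqrt L/h+(p+L)/h^2)$-accurate.

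We have $\sigma_K(\Theta\Pi_I^\top)\le\sqrt K\,h$ for every $I$, and the value at $I^*$ is $h$. Therefore
$$h-C\sqrt{p+L}\le\hat h\le\sqrt K\,h+C\sqrt{p+L}.$$
If the Gram kernel is selected, it is thus $C\alpha/\tau_1$-accurate, and Step 1 finishes the proof.

Otherwise $h\le2\tau_1\sqrt{p+L}/\alpha$. For large $C_*$ this gives $\Psi<(p+L)/2$. Since $\Psi\ge L$, we may assume from now on that
$$L<p,\qquad\Psi<p.\tag{4}$$
Fix $Q$ and a good split. It remains to show that $T^Q$ is $C/\sqrt\omega$-accurate.

**Step 4: the spectral kernel.** Let $O$ be an orthonormal basis of $\operatorname{col}(\Pi_0)$ if $p\le n$, and let $O=V$ if $p>n$. In both cases
$$Y_r=M_rO^\top+E_r,$$
where $M_r$ is deterministic and $E_1,E_2$ are independent noise blocks with at most $\min(n,p)$ rows and $\max(n,p)$ columns.

Put $\Lambda=M_1^\top M_1+M_2^\top M_2$. Goodness gives $\Lambda/5\preceq M_r^\top M_r\preceq\Lambda$. The least eigenvalue of $\Lambda$ is
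$$s^2=\sigma_K^2(\Theta\Pi_0^\top)\ge h^2b/2.$$
With $\tilde M_r=Y_rO$, we have
$$S=\tilde M_1\tilde M_2^\top+S_0,\qquad S_0=E_1(I-OO^\top)E_2^\top .$$
Lemma 2 and (4) give
$$\|\tilde M_r-M_r\|^2\le C\min(n,p)\le C\sqrt{np},\qquad \|S_0\|\le C\sqrt{np}.$$
It follows that
$$s^2/10-C\sqrt{np}\le\sigma_K(S)\le2s^2+C\sqrt{np}.\tag{5}$$
The lower bound uses $\sigma_K(\tilde M_1\tilde M_2^\top)\ge\min_r\sigma_K^2(\tilde M_r)$. For the upper bound, note that $\tilde M_r^\top\tilde M_r\preceq\Lambda':=2\Lambda+C\sqrt{np}\,I$. Hence $\tilde M_1\tilde M_2^\top=D_1\Lambda'D_2^\top$ with $\|D_r\|\le1$, and its $K$-th singular value is at most that of $\Lambda'$.

Suppose that $\sigma_K(S)\ge\tau_2\sqrt{np}$. By (5), $s^2\ge c\tau_2\sqrt{np}$, so $\sigma_K(\tilde M_1)\ge cs$. Every unit vector in $\operatorname{col}(\hat U)$ equals $Sy$ for some $y$ with $\|y\|\le1/\sigma_K(S)$. It therefore lies within $C/\tau_2$ of $\operatorname{col}(\tilde M_1)$, and within $C/\sqrt{\tau_2}$ of $\operatorname{col}(M_1)$. For large $\tau_2$, its projection onto each of these spaces has length at least $1/2$.

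If $p\le n$, then $\operatorname{col}(M_1)=\operatorname{col}(\Theta_{F_1})$. So $\sigma_K(\Theta^\top R)\ge h/4$, while $\|R\|=1$.

If $p>n$, then $V^\top R=\tilde M_1^\top\hat U$ has least singular value at least $cs$, and $\|(I-VV^\top)R\|\le\|E_1\|\le C\sqrt p$. Consequently
$$R(\Theta^\top R)^{-1}=\big[V+(I-VV^\top)R(V^\top R)^{-1}\big](\Theta^\top V)^{-1}$$
has norm at most $(1+C\sqrt p/s)/h$.

In both cases, (3) gives accuracy
$$C\big(\sqrt L/h+\sqrt{pL/b}/h^2\big)\le C/\sqrt\omega.$$

**Step 5: the cycle kernel.** Suppose instead that $\sigma_K(S)<\tau_2\sqrt{np}$. By (5), $h^2b\le C\tau_2\sqrt{np}$, so $\Psi<\sqrt{np}/b$ for large $C_*$. Together with (4), this shows that the minimum in $\Psi$ equals $\psi$, and that $\psi<p$. Since $\psi^2b=p\sqrt{nL}$, we obtain
$$h^2\ge\omega L,\qquad h^4b\ge\omega^2p\sqrt{nL},\qquad h^2b\ge\omega\sqrt{nL}.\tag{6}$$

In this step, $Y_r,\Theta_r,E_r$ denote the rows $F_r$ of $Y$, of $\Theta$ and of the training noise. The only nonzero block of $W$ is $Y_1Y_2^\top$, and we omit zero blocks from the notation. Define
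$$\Gamma_r=\Theta_r^\top\Theta_r,\qquad\Sigma=\Pi_0^\top\Pi_0,\qquad O=\Pi_0\Sigma^{-1/2},\qquad B_r=\Theta_r\Gamma_r^{-1}\Sigma^{-1/2},$$
$$H_r=Y_r^\top B_r=O+E_r^\top B_r,\qquad G=H_1^\top H_2 .$$
Then $O^\top O=I$ and $\|B_r\|\le C/(h\sqrt b)$. Lemma 2 and (6) give
$$\|G-I\|\le\frac{C\sqrt L}{h\sqrt b}+\frac{C\sqrt{nL}}{h^2b}\le\frac12,\qquad\|H_r\|^2\le C\Big(1+\frac n{h^2b}\Big)\le C\sqrt{n/L}.$$
Since $H_2$ is independent of $E_1$, and $H_1$ of $E_2$, Lemma 2(i) also gives
$$\|E_1H_2\|^2+\|E_2H_1\|^2\le Cp\sqrt{n/L}.\tag{7}$$

*The matrix $A$.* From $Y_r^\top\Theta_r=H_r\Sigma^{1/2}\Gamma_r$ we get
$$A=\Gamma_1\Sigma^{1/2}G\,\Sigma^{1/2}\Gamma_2,\qquad\sigma_K(A)\ge ch^4b.$$

*The vectors $z_i,z_j'$.* Let $P_r$ be the projection onto $\operatorname{col}(\Theta_r)^\perp$. Then
$$Y_r=\Theta_r\Sigma^{1/2}H_r^\top+P_rE_r,\tag{8}$$
and therefore
$$W\Theta A^{-1}=Y_1H_2G^{-1}\Sigma^{-1/2}\Gamma_1^{-1}=\Theta_1\Gamma_1^{-1}+P_1E_1H_2G^{-1}\Sigma^{-1/2}\Gamma_1^{-1}.$$
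By (2), (6) and (7),
$$\|z_i\|^2\le\frac{CL}{h^2}+\frac{Cp\sqrt{nL}}{h^4b}\le\frac C\omega.$$
Exchanging the two halves gives the same bound for $z_j'$.

*The remainder.* We have $W^\perp=Y_1(I-H_2G^{-1}H_1^\top)Y_2^\top$. The middle factor vanishes when multiplied by $H_1^\top$ on the left or by $H_2$ on the right. The first term of (8) thus cancels exactly on both sides, leaving
$$W^\perp=P_1\big[E_1E_2^\top-(E_1H_2)G^{-1}(E_2H_1)^\top\big]P_2 .$$
By Lemma 2(iii), $\|E_1E_2^\top\|\le C(\sqrt{np}+p)$. This matrix has rank at most $\min(n,p)$, so its Frobenius norm is at most $Cp\sqrt n$. The second matrix in the brackets has rank at most $K$ and, by (7), norm at most $Cp\sqrt{n/L}$.

The restrictions of $\epsilon_i$ to $F_1$ and of $\epsilon_j$ to $F_2$ are independent of each other and of $W^\perp$, also when $i=j$. Lemma 2(ii) and $L\le\min(n,p)$ now give
$$|\zeta_{ij}|\le C\big(\sqrt L\|W^\perp\|_F+L\|W^\perp\|\big)\le Cp\sqrt{nL}\le C\sigma_K(A)/\omega^2 .$$

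So the cycle kernel is $C/\sqrt\omega$-accurate. Step 1 gives $\ell_\infty\le C\alpha/C_*\le\alpha$. ∎

### A.3 Proof of Theorem 2

Rescale so that $\eta=2$. Gaussian noise of variance at most one is then admissible. Terms $o(1)$ vanish as $\min(n,p)\to\infty$, uniformly in the other parameters. If $b\ge n/10^4$, then $\sqrt{np}/b\le100\Psi_0$. It therefore suffices to treat two cases, for a small constant $c$:

- **(A)** $h^2\le c\Psi_0$;
- **(B)** $b\le n/10^4$ and $h^2\le c\min\{\sqrt{np}/b,\psi,p\}$.

**A prior on the centres.** Put $\lambda=5h$ and $\gamma=\lambda^2/p$, and draw $\theta\sim N(0,\gamma I_p)$. Fix unit vectors $o_1,\dots,o_{K-1}$ that are constant on disjoint supports of size $\lfloor p/K\rfloor$. For $a,a'\ge0$ with $1\le a+a'\le5/2$ and $a^2+a'^2\le17/4$, set
$$\theta_1=\lambda o_1-a\theta,\qquad\theta_2=\lambda o_1+a'\theta,\qquad\theta_k=\lambda o_{k-1}\quad(k\ge3).$$

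Let $D=[o_1,\theta/\lambda,o_2,\dots,o_{K-1}]$, whose law does not depend on $h$. In probability, $D^\top D\to I$ and the largest absolute entry of $D$ tends to zero. Moreover, $\Theta$ is $\lambda D$ times a matrix with singular values in $[2/5,5/2]$. With probability $1-o(1)$, therefore, $\Theta$ satisfies its conditions in (1), $\kappa\le25$, and $\|\theta\|\le2\lambda$.

Reserve $m=\lceil b\rceil$ pure individuals for each component $k\ge3$. Their data do not involve $\theta$. Every other individual has a *position* $v\in[-a,a']$ and mean $\lambda o_1+v\theta$. Its weight on component 2 is $(a+v)/(a+a')$, and the rest is on component 1. We subtract the known vector $\lambda o_1$ from these observations. Noise is standard Gaussian unless stated otherwise.

**Reduction to finding one individual.** In both cases there will be $n'\ge n/3$ *candidates*. A uniformly chosen candidate $i^*$ is pure in component 2, and all the others have weight at most $0.11$ on it. An estimate with $\ell_\infty<1/4$ reveals $i^*$: it is the only candidate whose estimated row is at $\ell_1$-distance more than one from those of all other candidates.

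Let $\mathbb P_i$ be the marginal law of the data given $i^*=i$. Under $\mathbb P_0$, let the reserved individuals keep their marginal law and let the candidates be independent standard Gaussian vectors. We will find functions $f_i\ge0$ with
$$f_i\,d\mathbb P_0\le d\mathbb P_i,\qquad\mathbb E_0f_i=1-o(1),\qquad\mathbb E_0f_i^2\le2\sqrt n.\tag{9}$$
For any guess $\hat\imath$, two applications of Cauchy–Schwarz then give
$$\frac1{n'}\sum_i\mathbb P_i(\hat\imath=i)\le o(1)+\frac1{n'}\sum_i\sqrt{2\sqrt n\,\mathbb P_0(\hat\imath=i)}\le o(1)+\sqrt{2\sqrt n/n'}=o(1).$$
Our priors give $\mathcal F(h,b)\cap\{\kappa\le25\}$ probability $1-o(1)$, so (9) proves the theorem.

**Case (A).** This case adapts the comparison with supervised classification used by Giraud and Verzelen (2019) and Ndaoud (2022).

Take $(a,a')=(0,1)$, and also reserve $m$ pure individuals for each of components 1 and 2. Then $\sigma_K^2(\Pi)\ge b$. The remaining individuals are the candidates, all at position $0$ except $i^*$, which is at position $1$.

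Given the reserved data, $\theta\sim N(\hat\theta,\gamma'I)$ with $\gamma'=\gamma/(1+m\gamma)\le1/2$. Marginally, $\hat\theta\sim N(0,qI)$ with
$$q=\frac{m\gamma^2}{1+m\gamma}\ge\gamma'^2.$$
Condition (A) gives $pq\le\min\{\lambda^2,m\lambda^4/p\}\le CcL$.

Let $f_i$ be the likelihood ratio restricted to $\{\|\hat\theta\|^2\le2pq\}$. Given the reserved data, this ratio compares $N(\hat\theta,(1+\gamma')I)$ with $N(0,I)$. On the restricting event, its conditional second moment is
$$(1-\gamma'^2)^{-p/2}\exp\big(\|\hat\theta\|^2/(1-\gamma')\big)\le e^{5pq}\le\sqrt n.$$
This proves (9).

**Case (B).** All individuals not reserved for components $k\ge3$ are candidates. Put $N=n'-1\ge n/3$ and $\nu=\sqrt{10b/N}\le0.055$, and take $(a,a')=(\nu,1)$. The $N$ candidates other than $i^*$ form the *bulk*. They receive independent uniform positions in $\{-\nu,\nu\}$, and those at $-\nu$ are pure in component 1.

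With probability $1-o(1)$, each sign occurs at least $N/3$ times. The two bulk membership vectors form a $2\times2$ matrix with absolute determinant $2\nu/(a+a')\ge0.8\nu$ and squared Frobenius norm at most $2$. The corresponding block of $\Pi^\top\Pi$ thus has least eigenvalue at least
$$\frac N3\cdot\frac{(0.8\nu)^2}{2}\ge b.\tag{10}$$
Hence $\sigma_K^2(\Pi)\ge b$.

Since $h^2\le cp$, we have $\gamma\le1/8$. Give $i^*$ position $1$ and noise variance $1-\gamma$. Its observation $x$ is then *exactly* $N(0,I_p)$, as under $\mathbb P_0$. Given $x$,
$$\theta\sim N\big(\hat\theta,\gamma(1-\gamma)I\big),\qquad\hat\theta=\gamma x.$$

Let $f_i$ be the density of the data on the event $\{\|x\|^2\le2p,\ \|\theta\|\le2\lambda\}$, which has probability $1-o(1)$. On this event $\|\hat\theta\|^2\le2\lambda^4/p\le4\lambda^2$. Apply Lemma 4 to the bulk, conditionally on $x$, with $\rho=N\nu^4\le300b^2/n$. Condition (B) gives
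$$\rho\gamma\lambda^2\le\frac{Ch^4b^2}{np}\le Cc^2,\qquad\rho\|\hat\theta\|^4\le\frac{Ch^8b^2}{np^2}\le Cc^4L.\tag{11}$$
Hence $\mathbb E_0f_i^2\le2n^{1/4}$ for small $c$, which proves (9). ∎

### A.4 Proof of Theorem 3

**(a), upper bound.** For the debiased Gram kernel,
$$\zeta_{ij}=\epsilon_i^\top\epsilon_j-\mathbb E\epsilon_i^\top\epsilon_j-\epsilon_i^\top VV^\top\epsilon_j.$$
By Lemma 2, the kernel is $C(\sqrt L/h+(\sqrt{pL}+L)/h^2)$-accurate. Steps 1–4 of A.2 apply with $\Psi_1$ in place of $\Psi$. If the spectral test fails, then $\Psi_1<\sqrt{np}/b$ as in Step 5. In that case $h^2\ge\omega(L+\sqrt{pL})$, so the accuracy is $C/\sqrt\omega$.

**(a), lower bound.** Case (A) already uses i.i.d. noise, and it suffices when $p<L$ or $b\ge n/10^4$. In the remaining case, suppose that $h^2\le c\min\{\sqrt{np}/b,\sqrt{pL}\}$. The geometric mean of these two terms is $\psi$, and $\sqrt{pL}\le p$, so (B) holds.

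Repeat Case (B) with unit noise variance at $i^*$. Now $x\sim N(0,(1+\gamma)I)$ and $\hat\theta=\gamma x/(1+\gamma)$. The bounds (11) are unchanged. The likelihood ratio of $x$ multiplies the second moment bound by
$$(1-\gamma^2)^{-p/2}\le e^{\lambda^4/p}\le n^{1/4},$$
so (9) still holds.

**(b).** Case (A) uses only pure individuals, and gives the lower bound. For the upper bound we use subset averages, in the spirit of Bhattacharyya and Kannan (2020). Let $\eta=1$, $h^2\ge\omega\Psi_0$ and $k=\lfloor b/4\rfloor$. A bar denotes an average over a $k$-set of individuals.

Averaged noise has independent coordinates with $\psi_2$-norm at most $C/\sqrt k$. Apply Lemma 2 with $t=CkL$ and take a union bound. With probability $1-O(n^{-10})$, all pairs of disjoint $k$-sets satisfy
$$\|V^\top\bar\epsilon\|\le C\sqrt L,\qquad\|\bar\epsilon\|\le C\sqrt{p/k+L},\qquad|\bar\epsilon^\top\bar\epsilon'|\le C\Psi_0.$$

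Given $Q$, consider the pairs $R,R'\in\mathbb R^{p\times K}$ whose $2K$ columns are averages of the data over disjoint $k$-subsets of $[n]\setminus Q$. Choose a pair maximizing $|\det R^\top R'|$. By the identity in Step 2 with $W=I$, every such matrix $R^\top R'$ is $C/\sqrt\omega$-accurate for the averaged memberships, with the same $A=\Theta^\top\Theta$.

One available pair has both averaged membership matrices equal to the identity. By Lemma 1, the maximizer therefore has $|\det\bar\Pi|\ge1-C/\sqrt\omega$. Let $\bar E$ be the noise in $R$. Then
$$R=\Theta B^\top+(I-VV^\top)\bar E,\qquad B=\bar\Pi+\bar E^\top\Theta A^{-1},\qquad\|B^{-1}\|\le C.$$
It follows that $\|R(\Theta^\top R)^{-1}\|\le1/h+C\sqrt{p/k+L}/h^2$. By (3), the kernel $x_i^\top RR^\top x_j$ is $C/\sqrt\omega$-accurate. Run steps 3 and 4 of Algorithm 1 with this kernel. Step 1 of A.2 completes the proof. ∎

### A.5 Proof of Proposition 1

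Use the centres of A.3 under two hypotheses, $(a,a')=(1,1)$ and $(a,a')=(1/2,2)$. Put two fixed individuals at positions $-a$ and $a'$, with noise variances $1-\gamma a^2$ and $1-\gamma a'^2$. The remaining $N\ge n/3$ unreserved individuals form a bulk at positions $\pm\nu$, as in Case (B). By (10), both priors give $\mathcal F(h,b)$ probability $1-o(1)$.

Because $aa'=1$, the two pure observations have the same joint law under both hypotheses. Their coordinate pairs are i.i.d. centred Gaussian, with unit variances and covariance $-\gamma$. Let $\mathbb P_0$ keep this law and replace the bulk by independent standard Gaussian vectors.

Given these two observations, $\theta$ is Gaussian with isotropic variance at most $\gamma$. Its posterior mean $\hat\theta$ has i.i.d. centred Gaussian coordinates of variance at most
$$\gamma^2(a^2+a'^2)/(1-\gamma)\le5\gamma^2.$$
Let $f$ be the density of the data on $\{\|\hat\theta\|^2\le10p\gamma^2,\ \|\theta\|\le2\lambda\}$. Under the present assumption, (11) holds without the factor $L$. Lemma 4 gives $\mathbb E_0f^2\le1+Cc^2$, while $\mathbb E_0f=1-o(1)$. Hence $\mathbb E_0|f-1|\le Cc+o(1)$ under both hypotheses, and their total variation distance is at most $0.1$.

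For a bulk individual, $\max_k\pi_{ik}$ is at most $0.53$ under the first hypothesis and at least $0.77$ under the second. If $\ell_{\rm av}\le1/30$, the bulk average of $\max_k\hat\pi_{ik}$ is within $0.1$ of its true value, and so identifies the hypothesis. The two failure probabilities therefore sum to at least $0.9$. Discarding the prior mass outside $\mathcal F(h,b)$ costs $o(1)$. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** Let $Z,Z'$ be independent matrices with $m$ columns, and let $\xi,\xi'$ be independent vectors. Assume that each has independent centred entries of $\psi_2$-norm at most one. For deterministic $A,A',B$ and $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$.

(i) $\|AZB\|\le C\|A\|\|B\|\sqrt{\operatorname{rank}A+\operatorname{rank}B+t}$.

(ii) $|\xi^\top B\xi'|\le C(\sqrt t\|B\|_F+t\|B\|)$. The same bound holds for $|\xi^\top B\xi-\mathbb E\xi^\top B\xi|$.

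(iii) $\|AZBZ'^\top A'\|\le C\|A\|\|B\|\|A'\|(\sqrt{mq}+q)$, where $q=\operatorname{rank}A+\operatorname{rank}A'+t$.

*Proof.* For fixed unit vectors $u,v$, the variable $u^\top Zv$ has $\psi_2$-norm at most $C$. The unit sphere of a $k$-dimensional space has a $1/4$-net of size at most $9^k$. A union bound over nets of the row space of $A$ and the column space of $B$ proves (i).

Part (ii) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to the concatenation of $\xi$ and $\xi'$ in the bilinear case.

For (iii), fix unit vectors $u,u'$. The vectors $Z^\top u$ and $Z'^\top u'$ are independent and have independent coordinates of $\psi_2$-norm at most $C$. Apply (ii) at level $Cq$, use $\|B\|_F\le\sqrt m\|B\|$, and take a union bound over nets as in (i). ∎

**Lemma 3.** Let $v_j\in\mathbb R^K$ satisfy $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le1/(40K)$. Partition the indices by fair coins. With probability at least $0.9$, the sum of $v_jv_j^\top$ over each part is at least $I/4$.

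*Proof.* The two sums are $(I\pm D)/2$, where $D=\sum_js_jv_jv_j^\top$ with independent uniform signs $s_j$. We have $\mathbb E\|D\|_F^2=\sum_j\|v_j\|^4\le1/40$. Markov's inequality gives $\mathbb P(\|D\|>1/2)\le0.1$. ∎

**Lemma 4.** Let $\theta\sim N(\hat\theta,\gamma'I_p)$, with $\gamma'\le\gamma$ and $\|\hat\theta\|\le2\lambda$. Independently, let $u$ be uniform on $\{\pm\nu\}^N$ and let $Z$ be a $p\times N$ standard Gaussian matrix. Let $f$ be the density, relative to the law of $Z$, of the measure $\mathbb P(\theta u^\top+Z\in\cdot\,,\ \|\theta\|\le2\lambda)$. Put $\rho=N\nu^4$. If $12\rho\gamma\lambda^2<1$, then
$$\mathbb Ef(Z)^2\le\frac{\exp(\frac32\rho\|\hat\theta\|^4)}{1-12\rho\gamma\lambda^2}.$$

*Proof.* Let $(\theta',u')$ be an independent copy of $(\theta,u)$. Gaussian integration and $\cosh y\le e^{y^2/2}$ give
$$\mathbb Ef(Z)^2=\mathbb E\big[1_{\|\theta\|,\|\theta'\|\le2\lambda}\,e^{\langle\theta,\theta'\rangle\langle u,u'\rangle}\big]\le\mathbb E\big[1_{\|\theta'\|\le2\lambda}\,e^{\rho\langle\theta,\theta'\rangle^2/2}\big].$$
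Write $\theta=\hat\theta+\xi$ and $\theta'=\hat\theta+\xi'$. Then
$$\langle\theta,\theta'\rangle^2\le3\big(\|\hat\theta\|^4+\langle\hat\theta,\xi'\rangle^2+\langle\xi,\theta'\rangle^2\big).$$
Given $\theta'$ with $\|\theta'\|\le2\lambda$, the variable $\langle\xi,\theta'\rangle$ is centred Gaussian with variance at most $4\gamma\lambda^2$. Integrating over $\xi$ contributes a factor of at most $(1-12\rho\gamma\lambda^2)^{-1/2}$. Dropping the indicator and integrating over $\xi'$ contributes at most the same factor. ∎
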